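# Fitting Any Number of Exponential Decays in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fit of arbitrary observations, taken at arbitrary instants, by functions $\lambda_0+\sum_{j=1}^n\lambda_je^{-k_jt}$, where $n$ is part of the input. For nonnegative amplitudes and the max-norm, we prove that this nonconvex problem is solved by linear programming. Among all such sums within a given tolerance of the data, the one with the least value at an instant preceding the observations has the fewest terms. This gives an algorithm that needs no initial guess and finds a globally best fit, up to $\delta$, in time polynomial in the size of the data and $\log(1/\delta)$. The same task is NP-hard in the Euclidean norm. It is also NP-hard, in every $p$-norm and even for noise-free data, if amplitudes of both signs are allowed.

## 1. Introduction

A cooling thermometer, a mixture of radioactive isotopes and a cell relaxing under a probe all produce records that are modelled by
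$$g(t)=\lambda_0+\sum_{j=1}^n\lambda_je^{-k_jt},\qquad k_j>0. \tag{1}$$
In many applications, such as the generalized Maxwell model, the amplitudes $\lambda_1,\dots,\lambda_n$ are masses or moduli, so they are nonnegative.

The usual ways of fitting (1) do not guarantee a best fit. Prony's method is exact only for exact data, and nonlinear least squares methods are local; see [11]. Fernández Torvisco, Rodríguez-Arias and Cabello Sánchez [8] proved that, for $n=1$, the max-norm error is a quasiconvex function of the rate. Their algorithm, TAC, therefore needs no initial guess; see also [16]. They had no such guarantee for the Euclidean norm or for two exponentials, although they used TAC in both situations.

For several positive terms on an interval, Braess developed the theory of uniqueness and alternation, together with an iterative construction [2, 3]. We know of no polynomial bound on its running time. Convex methods are available when the number of terms is left free [4, 17], but prescribing that number destroys convexity.

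Our purpose is to determine when a best fit with a prescribed number of terms can be computed efficiently. The answer is the following.

| | Max-norm | Euclidean norm, or $p$-norm with rational $p>1$ |
|---|---|---|
| Nonnegative amplitudes | **Polynomial time** (Theorem 3.3) | NP-hard (Theorem 4.2) |
| Real amplitudes | NP-hard within any factor (Theorem 5.2) | NP-hard within any factor (Theorem 5.2) |

Thus the change of norm made in [8] turns, for general $n$, an NP-hard problem into a tractable one. The positive result assumes nothing about the data, the noise, the instants or the separation of the rates.

Some of the ideas have antecedents. For exactly prescribed moments, the link between extremal values and measures with few atoms is the Markov–Krein theory [14]. Exact and stable recovery of positive measures from Chebyshev systems is studied in [6, 7]. Our Theorem 2.3 gives the exact minimum number of atoms compatible with arbitrary error bars. It resembles the property of the taut string of having the fewest local extremes in a tube [5]. On the negative side, sparse approximation is NP-hard for general dictionaries [15], while here the dictionary is fixed and the rates are continuous. Hiding a subset sum in one additional moment is a device from coding theory [10].

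Section 2 proves the extremal principle and Section 3 turns it into an algorithm. Sections 4 and 5 contain the hardness results.

Throughout, $T\in\mathbb R^N$, with $N\ge2$, is observed at $0=t_1<\dots<t_N$. We write $\|g-T\|_p$ for the $p$-norm of $(g(t_i)-T_i)_i$. The family of all functions (1) with real coefficients is $\mathcal G_n$. Those with $\lambda_1,\dots,\lambda_n\ge0$ are called *decays* and form $\mathcal P_n$. The constant $\lambda_0$ is always free. The *number of terms* is the number of distinct positive rates with nonzero amplitude. For $0<\alpha<\beta$, we write $\mathcal P_n[\alpha,\beta]$ when the rates are restricted to $[\alpha,\beta]$, and
$$\mathcal P[\alpha,\beta]=\bigcup_n\mathcal P_n[\alpha,\beta].$$
This last set is a convex cone. Inputs of algorithms are rational numbers written in binary.

## 2. The sparsest decay in a band

In this section we will:

1. Show how a function of the rate can certify that many terms are needed.
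2. Obtain such a function from a linear optimization problem over $\mathcal P[\alpha,\beta]$.

### 2.1 Two lemmas on signs

The first lemma is a classical form of Descartes' rule. It rests on the fact that all minors of $(e^{a_bs_j})_{j,b}$ are positive when the $a_b$ and the $s_j$ are strictly increasing [12].

**Lemma 2.1.** *Let $F(s)=\sum_\rho c_\rho e^{-\rho s}$ be a nonzero finite sum with distinct real exponents $\rho$. Suppose that $(-1)^{j-1}F(s_j)\ge0$ at some points $s_1<\dots<s_m$. Then there are exponents $\rho_1>\dots>\rho_m$ with $(-1)^{j-1}c_{\rho_j}>0$.*

*Proof.* List the nonzero coefficients by decreasing $\rho$, and group them into $r$ maximal blocks of constant sign. If $r>m$ the conclusion is immediate, so let $r\le m$.

Write $F=\sum_{b=1}^r\sigma_bF_b$, where each $F_b$ has positive coefficients and the $\sigma_b=\pm1$ alternate. By multilinearity, all minors of $(F_b(s_j))$ are positive. Cramer's rule at $s_1,\dots,s_r$ expresses $\sigma_1$ as a positive combination of the numbers $(-1)^{j-1}F(s_j)$. Hence $\sigma_1=1$. If $r<m$, the same rule at $s_2,\dots,s_{r+1}$ gives $\sigma_1\le0$, a contradiction. So $r=m$, and we take one exponent from each block. ∎

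We now use this rule twice, once in the rate and once in time.

**Lemma 2.2.** *Let*
$$\psi(k)=\sum_\tau a_\tau e^{-k\tau}-\sum_{i=1}^Ny_ie^{-kt_i},$$
*where $\tau$ runs over a nonempty finite set of negative numbers and every $a_\tau>0$. Suppose that $\psi(0)=0$ and that there are points*
$$0<k_1<\kappa_1<k_2<\dots<\kappa_{m-1}<k_m$$
*with $\psi(k_j)\le0$ and $\psi(\kappa_j)\ge0$. If $f\ne g$ are decays and $y_i\,(f-g)(t_i)\ge0$ for every $i$, then $f$ has at least $m$ terms.*

*Proof.* Since $\psi(k)>0$ for large $k$, we can add a point $\kappa_m>k_m$ with $\psi(\kappa_m)>0$. At the $2m+1$ points $0,k_1,\kappa_1,\dots,k_m,\kappa_m$, the function $\psi$ has the weak signs $+,-,\dots,+$. By Lemma 2.1, it has $2m+1$ coefficients with strict signs $+,-,\dots,+$.

Read these in order of increasing time. The second is negative, so it belongs to one of the instants $t_i$, and then so do all the later ones. We obtain $2m$ increasing instants at which $y_i$ has the signs $+,-,\dots,+,-$.

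At these instants $f-g$ has the same signs, weakly. By Lemma 2.1 again, $f-g$ has exponents $\rho_1>\dots>\rho_{2m}\ge0$ whose coefficients have signs $+,-,\dots,+,-$. The $m$ positive coefficients belong to positive rates. Since the amplitudes of $g$ are nonnegative, all these rates occur in $f$. ∎

### 2.2 Main Result

Given numbers $T_i^-\le T_i^+$, call $g\in\mathcal P[\alpha,\beta]$ *admissible* if $T_i^-\le g(t_i)\le T_i^+$ for $i=1,\dots,N$.

**Theorem 2.3.** *Suppose that an admissible decay exists, and fix any $t_0<0$. Then exactly one admissible decay minimizes $g(t_0)$, and no admissible decay has fewer terms than this one.*

*Proof.* For every $g\in\mathcal P[\alpha,\beta]$,
$$g(t_1)-g(t_2)\ge(1-e^{-\alpha t_2})\sum_{j\ge1}\lambda_j. \tag{2}$$
So the amplitudes of admissible decays are bounded, and hence so are their constants. By Carathéodory's theorem, $N+1$ terms suffice to reproduce the values at $t_0,\dots,t_N$. By compactness there is a minimizer $g$. Let $k_1<\dots<k_m$ be its rates.

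The convex cone $\mathcal C=\{(f(t_0),\dots,f(t_N)):f\in\mathcal P[\alpha,\beta]\}$ does not meet the convex set
$$\mathcal B=\{z:\ z_0<g(t_0),\ \ T_i^-\le z_i\le T_i^+\text{ for }i\ge1\}.$$
Hence some nonzero linear form $\Lambda(z)=y_0z_0-\sum_{i\ge1}y_iz_i$ is nonnegative on $\mathcal C$ and nonpositive on $\overline{\mathcal B}$. Necessarily $y_0\ge0$.

The vector of values of $g$ lies in both $\mathcal C$ and $\overline{\mathcal B}$. So $\Lambda(g)=0$, and this vector maximizes $\Lambda$ on $\overline{\mathcal B}$. Thus $g(t_i)=T_i^-$ if $y_i>0$, and $g(t_i)=T_i^+$ if $y_i<0$. Every admissible $f$ therefore satisfies
$$y_i\,(f-g)(t_i)\ge0,\qquad i=1,\dots,N. \tag{3}$$
Moreover, the function
$$\phi(k)=y_0e^{-kt_0}-\sum_{i\ge1}y_ie^{-kt_i}$$
is nonnegative on $[\alpha,\beta]$. It vanishes at $0$ because $\mathcal C$ contains all constants, and at every $k_j$ because $\Lambda(g)=0$.

Suppose that $f$ is admissible and $y_0\,(f-g)(t_0)=0$. By (3),
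$$0\le\Lambda(f)=\Lambda(f-g)\le0.$$
So all rates of $f$ are zeros of $\phi$, and $f(t_i)=g(t_i)$ for every $i\ge0$ with $y_i\neq0$. If there are $r$ such indices, $\phi$ has at most $r-1$ real zeros, including $0$. Then $f-g$ is a combination of at most $r-1$ exponentials and has $r$ zeros, so $f=g$.

This proves uniqueness. It also shows that if $y_0=0$, then $g$ is the only admissible decay.

Finally, let $y_0>0$ and $m\ge1$. Lemma 2.2 applies to $\psi=\phi$, with any $\kappa_j\in(k_j,k_{j+1})$. By (3), every admissible $f\ne g$ has at least $m$ terms. ∎

Write $g_\varepsilon$ for this minimizer when $T_i^\pm=T_i\pm\varepsilon$. Put
$$E_n=\min\{\|f-T\|_\infty:f\in\mathcal P_n[\alpha,\beta]\},$$
which is attained because of (2). The theorem immediately gives the following.

**Corollary 2.4.** *The decay $g_\varepsilon$ exists and has at most $n$ terms if and only if $\varepsilon\ge E_n$. In particular, $g_{E_n}$ is a best approximation to $T$ in $\mathcal P_n[\alpha,\beta]$.*

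**Remark 2.5.** Whatever the value of $n$, only a search in the single variable $\varepsilon$ remains. Also, if $T$ comes from an element of $\mathcal P_n[\alpha,\beta]$ with errors at most $\varepsilon$, then $g_\varepsilon$ never has more than $n$ terms, however large $\varepsilon$ is.

## 3. The algorithm

An approximate minimizer may have many more terms than the exact one. We must therefore show that the principle survives finite precision.

### 3.1 A finite linear program

Assume $\|T\|_\infty\le1$, $0<\delta\le1$ and $0\le\varepsilon\le2$. Put $t_0=-1/\beta$ and
$$M=12\Big(1+\frac1{\alpha t_2}\Big),\qquad h=\min\Big\{\beta,\frac{\delta}{4Mt_N}\Big\},\qquad \omega=\Big(\frac h{4N\beta}\Big)^N,\qquad \eta=\frac{\alpha\delta\omega}{160\beta M}.$$
All these numbers have polynomial length.

Let $\gamma(k)=(e^{-kt_i})_{i=0}^N$. Take an equally spaced grid $\Gamma$ from $\alpha$ to $\beta$, with the largest possible step not exceeding $\eta/(t_N+3/\beta)$. Moving $k$ to the nearest grid point changes $\gamma(k)$ by at most $\eta$ in the max-norm. The grid is exponentially large and is never listed.

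We can compute in polynomial time a piecewise polynomial map $\tilde\gamma$, with rational coefficients, such that $\|\tilde\gamma-\gamma\|_\infty\le\eta$ on $[\alpha,\beta]$. Indeed, cover this interval by $\lceil\log_2(\beta/\alpha)\rceil$ intervals $[a,2a]$ with $a\le\beta$. Each coordinate of $\gamma$ is bounded by $e^3$ on the complex disc of centre and radius $3a/2$. Its Taylor polynomial of degree $d$ therefore has error at most $e^33^{-d}$ on $[a,2a]$, and it suffices to round the coefficients.

Consider the following program in the unknowns $\lambda_0\in\mathbb R$ and $\lambda_k\ge0$, $k\in\Gamma$:
$$\text{minimize } z_0,\quad\text{where } z=\lambda_0(1,\dots,1)+\sum_{k\in\Gamma}\lambda_k\tilde\gamma(k)\ \text{ and }\ |z_i-T_i|\le\varepsilon\ \ (i\ge1). \tag{4}$$
Since $1-e^{-x}\ge x/(1+x)$ for $x\geq 0$, every feasible point satisfies
$$6\ge z_1-z_2\ge(12/M-2\eta)\sum_{k\in\Gamma}\lambda_k,\qquad\text{and so}\qquad\sum_{k\in\Gamma}\lambda_k\le M. \tag{5}$$
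In particular, (4) has an optimum whenever it is feasible.

The dual of (4) has $2N$ unknowns $y_i^\pm\ge0$. With $y=y^+-y^-$, its constraints are
$$\sum_{i=1}^Ny_i=1,\qquad \tilde\gamma_0(k)-\sum_{i=1}^Ny_i\tilde\gamma_i(k)\ge0\quad(k\in\Gamma). \tag{6}$$

We use the following result [9, Theorem 6.4.9 and Lemma 6.5.15]. Suppose that the objective and each constraint of a rational linear program have polynomial length, and that a constraint violated by a given rational point, if there is one, can be found in polynomial time. Then in polynomial time one can decide whether an optimum exists and, if so, find one together with an optimal dual solution of polynomial size.

To find a violated inequality in (6), we minimize a univariate rational polynomial over the grid points of each piece. It is enough to check the extreme grid points and those adjacent to a critical point. These are found in polynomial time by isolating real roots. Thus (4) can be solved in polynomial time.

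### 3.2 Merging nearby rates

The procedure $\mathrm{Fit}(\varepsilon)$ is as follows.

1. Solve (4). If it is infeasible, stop.
2. Take the least remaining $k\in\Gamma$ with $\lambda_k>0$. Transfer to it all the amplitudes in $[k,k+h]$, and set this term aside. Repeat until no amplitude remains.
3. Return the resulting decay $g=\lambda_0+\sum_{j=1}^m\lambda_j'e^{-k_jt}$.

Consecutive rates of $g$ differ by more than $h$. By (5),
$$|g(t_i)-z_i|\le M\eta+Mht_N\le\delta/2\qquad(i\ge1). \tag{7}$$
So any returned decay satisfies $\|g-T\|_\infty\le\varepsilon+\delta/2$.

**Lemma 3.1.** *For any $y\in\mathbb R^N$, let $\phi(k)=e^{k/\beta}-\sum_iy_ie^{-kt_i}$. Then $\max_{[a,a+h]}|\phi|\ge\omega$ for every $a\ge0$.*

*Proof.* Let $F(k)=e^{-k/\beta}\phi(k)$, let $S$ be the shift by $h/N$, and put $r_i=e^{-(t_i+1/\beta)h/N}$. The operator $\prod_i(S-r_i)$ annihilates every term of $F$ except the constant $1$. Hence
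$$\Big(\prod_{i=1}^N(S-r_i)F\Big)(a)=\prod_{i=1}^N(1-r_i)\ge\Big(\frac h{2N\beta}\Big)^N.$$
The left side is at most $2^N\max_{[a,a+h]}|F|$, and $|F|\le|\phi|$ on that interval. ∎

**Proposition 3.2.** *If $\varepsilon\ge E_n+\delta$, then $\mathrm{Fit}(\varepsilon)$ returns a decay with at most $n$ terms.*

*Proof.* Take $f\in\mathcal P_n[\alpha,\beta]$ with $\|f-T\|_\infty\le\varepsilon-\delta$. By (2), its amplitudes add up to at most $M$. Round its rates to $\Gamma$ and replace $\gamma$ by $\tilde\gamma$. This changes its values by at most $2M\eta$, and gives a feasible point $z^*$ of (4) with $|z_i^*-T_i|\le\varepsilon-\delta/2$.

Let $z$ be the optimum found by the procedure, and let $y$ be dual optimal. By complementary slackness,
$$z_i=T_i-\varepsilon\operatorname{sgn}y_i\quad\text{whenever }y_i\ne0, \tag{8}$$
and the inequality in (6) is an equality whenever $\lambda_k>0$. Thus $z_0=\sum y_iz_i$, while $z_0^*\ge\sum y_iz_i^*$. It follows that
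$$z_0^*-z_0\ge\tfrac\delta2\|y\|_1.$$
Comparing coordinates $0$ and $1$ and using (5), we have $|z_0|,|z_0^*|\le3+2M$. Therefore $1+\|y\|_1\le10M/\delta$.

Let $\phi$ be as in Lemma 3.1, and put $\theta=20M\eta/\delta=\alpha\omega/(8\beta)$. By (6) and the bound on $y$,
$$\phi(0)=0,\qquad\phi\ge-\theta\ \text{ on }[\alpha,\beta],\qquad\phi(k_j)\le\theta\quad(j=1,\dots,m).$$
Since $\theta<\omega$, Lemma 3.1 provides points $\kappa_j\in(k_j,k_{j+1})$ with $\phi(\kappa_j)\ge\omega$. Now set
$$\psi(k)=\phi(k)-\frac\omega4\big(e^{k/\beta}-e^{k/(2\beta)}\big).$$
The subtracted function vanishes at $0$ and lies between $\theta$ and $\omega/2$ on $[\alpha,\beta]$. So $\psi(0)=0$, $\psi(k_j)\le0$ and $\psi(\kappa_j)>0$. The coefficients of $e^{k/\beta}$ and $e^{k/(2\beta)}$ in $\psi$ are both positive.

By (7), (8) and the choice of $f$, the number $(f-g)(t_i)$ has the strict sign of $y_i$ whenever $y_i\ne0$. In particular $f\ne g$. Lemma 2.2 gives $m\le n$. ∎

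### 3.3 Running time

**Theorem 3.3.** *There is an algorithm which, given rational instants and observations, an integer $n$ and a rational $\delta>0$, returns $g\in\mathcal P_n$ with rational parameters such that*
$$\|g-T\|_\infty\le\inf_{f\in\mathcal P_n}\|f-T\|_\infty+\delta .$$
*Its running time is polynomial in the binary length of the input. The same holds for $\mathcal P_n[\alpha,\beta]$, with $\alpha$ and $\beta$ included in the input.*

*Proof.* Rescale so that $\|T\|_\infty\le1$. We may assume that $1/\delta$ is an integer, and it suffices to obtain the bound with $4\delta$.

First let $[\alpha,\beta]$ be given. Call $\varepsilon\in\{0,\delta,\dots,2\}$ *successful* if $\mathrm{Fit}(\varepsilon)$ returns a decay with at most $n$ terms. Call $-\delta$ unsuccessful. Since $E_n\le1$, the value $2$ is successful.

Bisection finds a successful $\varepsilon$ with $\varepsilon-\delta$ unsuccessful, after a number of calls logarithmic in $1/\delta$. This does not require success to be monotone in $\varepsilon$. By Proposition 3.2, $\varepsilon-\delta<E_n+\delta$. So the returned decay has error at most $E_n+5\delta/2$.

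For unrestricted rates take $\alpha=\delta/(4t_N)$ and $\beta=4/(\delta t_2)$. A decay with error at most $1$ can be written as
$$f=f(0)-\sum_j\mu_ju_{k_j},\qquad u_k(t)=\frac{1-e^{-kt}}{1-e^{-kt_N}},\qquad \mu_j\ge0,\quad\sum_j\mu_j\le4.$$
For $k\le\alpha$ we have $t_i/t_N\le u_k(t_i)\le t_i/t_N+\alpha t_N$. For $k\ge\beta$ and $i\ge2$ we have $1-1/(\beta t_2)\le u_k(t_i)\le1$. Hence moving each rate to the nearest point of $[\alpha,\beta]$, with the $\mu_j$ fixed, increases the error by at most $\delta$. ∎

Since $\mathcal G_1=\mathcal P_1\cup(-\mathcal P_1)$, the problem of [8] is the case $n=1$, applied to $T$ and to $-T$.

## 4. Fitting decays in the Euclidean norm

In this section and the next, the instants are $0,1,\dots,N-1$, and the observations are indexed accordingly. We write $x_j=e^{-k_j}\in(0,1)$.

Both reductions start from the NP-complete problem Subset Sum [13]: given positive integers $w_1,\dots,w_s,W$, decide whether $\sum\chi_jw_j=W$ for some $\chi\in\{0,1\}^s$. Let $\sigma$ be the length of the instance.

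Each construction has a small parameter $\zeta>0$. The symbol $O(X)$ denotes a quantity of modulus at most $2^{\sigma^c}X$, where $c$ depends neither on the instance nor on $\zeta$. We take $\zeta=2^{-\sigma^{c'}}$, with a fixed integer $c'$ large enough for the finitely many estimates below. Thus $\zeta$ has polynomial length.

Fix a rational $p>1$, on which $c$ and $c'$ may depend. The idea is that a very large residual acts as a linear penalty, which confines the rates to a finite set.

Let $n=s$, $\xi=\zeta^2$ and $Q(u)=\prod_{j=1}^n(u-j)$. Let $V$ consist of the $n$ pairs
$$v_{j,0}=j,\qquad v_{j,1}=j+\zeta w_j/Q'(j).$$
Put
$$D=(n+1)(4n+1+\lceil p\rceil),\qquad N=D+4n+2,\qquad R=\xi^{-D-(4n+1)(n+1)},$$
$$P(x)=x^D(1-x)\prod_{v\in V}(x-\xi v)^2=\sum_{i=0}^{N-1}P_ix^i .$$
Let $m_i=\sum_{j=1}^nj^i$ for $i<n$, and $m_n=\sum_{j=1}^nj^n+\zeta W$. The data are
$$T_i=\xi^im_i\quad(i\le n),\qquad T_i=-\operatorname{sgn}(P_i)\,|RP_i|^{1/(p-1)}\quad(i>n).$$

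For $i>n$ define
$$\Delta_i(z)=|z-T_i|^p-|T_i|^p-pRP_iz.$$
This is a convex function minus its tangent at $0$, so it is nonnegative. For $n<i<D$ it equals $|z|^p$. For $i\ge D$ it is $O(|z|^p+Rz^2)$, by Hölder continuity of the derivative if $p\le2$ and by Taylor's formula if $p>2$.

Let $K=\sum_{i>n}|T_i|^p$. Since $P(1)=0$, every decay satisfies
$$\|g-T\|_p^p=K+\sum_{i\le n}|g(i)-T_i|^p+pR\sum_{j\ge1}\lambda_jP(x_j)+\sum_{i>n}\Delta_i(g(i)). \tag{9}$$
All the summands are nonnegative.

**Proposition 4.1.** *Let $\theta=\xi^n\zeta^{3/2}$. If the instance has a solution, some $g\in\mathcal P_n$ satisfies $\|g-T\|_p^p\le K+\theta^p/2$. If some $g\in\mathcal P_n$ satisfies $\|g-T\|_p^p\le K+\theta^p$, the instance has a solution.*

*Proof.* Given a solution $\chi$, put $u_j=v_{j,\chi_j}$. The Vandermonde system $\sum_j\lambda_ju_j^i=m_i$, $0\le i<n$, has a solution with $\lambda_j=1+O(\zeta)>0$. Since $Q(u_j)=\zeta\chi_jw_j+O(\zeta^2)$,
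$$\sum_j\lambda_ju_j^n-m_n=\sum_j\lambda_jQ(u_j)-\zeta W=O(\xi).$$
Take $g(t)=\sum_j\lambda_j(\xi u_j)^t$. Then $g(i)=O(\xi^i)$ and $P(\xi u_j)=0$. So (9) is
$$K+O(\xi^{p(n+1)}+R\xi^{2D})=K+O(\xi^{p(n+1)}),$$
which is at most $K+\theta^p/2$.

Conversely, suppose that (9) is at most $K+\theta^p$. Then
$$|g(i)-T_i|\le\theta\quad(i\le n+1),\qquad R\sum_{j\ge1}\lambda_jP(x_j)\le1.$$
Also $\sum_{j\ge1}\lambda_j(1-x_j)=g(0)-g(1)=O(1)$. We divide the terms into three classes.

- If $x_j\le\xi/2$, we leave the term unchanged.
- If $x_j$ is within $\xi^{n+1}$ of $\xi V$, we move it to a nearest point of $\xi V$.
- Otherwise we replace $x_j$ by $1$, so that the term joins the constant.

The first two classes have total amplitude $O(1)$. In the third,
$$RP(x_j)\ge2^{-D}\xi^{-(n+1)}(1-x_j),$$
so the sum of $\lambda_j(1-x_j)$ over that class is $O(\xi^{n+1})$. Therefore these changes alter each $g(i)$ by $O(\xi^{n+1})$.

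We obtain a function $\lambda_0'+\sum_j\lambda_j(\xi u_j)^t$ with at most $n$ terms, total amplitude $O(1)$ and $u_j\in[0,\frac12]\cup V$. Its value at $i$ is $T_i+O(\theta)$ for $i\le n+1$. Since $T_{n+1}=0$, we get $\lambda_0'=O(\theta)$, and hence
$$\sum_j\lambda_ju_j^i=m_i+O(\zeta^{3/2}),\qquad 0\le i\le n. \tag{10}$$
Combining these equations with the coefficients of $Q$ gives
$$\sum_j\lambda_jQ(u_j)=\zeta W+O(\zeta^{3/2}). \tag{11}$$

On $V$ we have $Q=O(\zeta)$. On $[0,\frac12]$, $Q$ has constant sign and $|Q|\ge\frac12$. So the total amplitude in $[0,\frac12]$ is $O(\zeta)$.

Now apply (10) to the Lagrange polynomials of the nodes $1,\dots,n$. Each pair $\{v_{j,0},v_{j,1}\}$ must carry amplitude $1+O(\zeta)$. There are at most $n$ terms, so each pair contains exactly one of them, say at $v_{j,\chi_j}$, and there are no others. Then (11) becomes
$$\sum_j\chi_jw_j=W+O(\zeta^{1/2}).$$
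As $\sum_j\chi_jw_j$ and $W$ are integers, they are equal. ∎

**Theorem 4.2.** *For every fixed rational $p>1$, it is NP-hard to compute $\inf_{g\in\mathcal P_n}\|g-T\|_p$ within $\delta$, given $T$, $n$ and $\delta$. This holds even for equally spaced instants.*

*Proof.* With our choice of $\zeta$, both $K$ and $1/\theta$ are at most $2^{\operatorname{poly}(\sigma)}$. So the $p$-th roots of the two thresholds in Proposition 4.1 differ by at least $2^{-\operatorname{poly}(\sigma)}$. These roots, and a rational approximation of $T$, can be computed in polynomial time to within a small fraction of that gap. Rounding $T$ is harmless, because the infimum is a $1$-Lipschitz function of $T$. ∎

The error of a given decay can be evaluated to any precision in polynomial time. Hence Theorem 3.3 has no analogue for these norms unless $\mathrm P=\mathrm{NP}$.

## 5. Fitting with amplitudes of both signs

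Here a binary choice is forced by an elementary fact: the polynomial $\mu u^3+\nu(u-1)^3$, with $\mu$ and $\nu$ real, has a nonreal zero whenever $\mu\nu\ne0$. The same kind of obstruction determines the real rank of binary monomials [1]. We place $s$ small copies of it in $(0,1)$ and couple them through one equation.

Let $n=3s$ and $\xi=\zeta^4$. Put $A(u)=u(u^2-\zeta^2)$ and $B(u)=A(u-1)$. For a polynomial $f$ define
$$\ell(f)=\frac1{2\pi i}\oint_{|u|=1/2}\frac{f(u)\,du}{A(u)B(u)}=\sum_{u\in\{0,\pm\zeta\}}\frac{f(u)}{A'(u)B(u)} .$$
The integral shows that $|\ell(f)|$ is at most an absolute constant times $\max_{|u|=1/2}|f|$. By residues, $\ell$ vanishes on all multiples of $A$, and
$$\ell(B)=\ell(uB)=0,\qquad\ell(u^2B)=1,\qquad
\begin{pmatrix}\ell(1)&\ell(u)\\ \ell(u)&\ell(u^2)\end{pmatrix}=-\begin{pmatrix}6&3\\3&1\end{pmatrix}+O(\zeta^2). \tag{12}$$
In particular, this matrix has an inverse of norm $O(1)$.

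Let $c_j=j/(s+1)$, and now let $Q(x)=\prod_{j=1}^s(x-c_j)$. On polynomials of degree at most $5s$ define
$$L(f)=\sum_{j=1}^s\frac{w_j}{\xi^5Q'(c_j)^5}\,\ell\big(f(c_j+\xi u)\big)-W\,[x^{5s}]f,$$
where $[x^{5s}]f$ is the coefficient of $x^{5s}$. The numbers $L(x^i)$ are rational and computable in polynomial time.

We need suitable coordinates for polynomials of degree at most $3s$. Write $u_j=(x-c_j)/\xi$. To a vector $\mathbf q=(z,(\nu_j,a_j,b_j)_{j\le s})\in\mathbb R^{3s+1}$ associate
$$C_j(u)=(z-\nu_j)A(u)+\nu_jB(u)+a_j+b_ju,$$
$$q(x)=Q(x)^3\Big(z+\sum_{j=1}^s\frac{C_j(u_j)-zu_j^3}{u_j^3}\Big).$$
Since $B-A$ has degree exactly $2$, partial fractions show that $\mathbf q\mapsto q$ is a linear isomorphism onto those polynomials. If $\|\mathbf q\|_\infty\le2$, the coefficients of $q$ are $O(1)$. Moreover, for complex $u$ with $|u|\le2$,
$$\frac{q(c_j+\xi u)}{\xi^3Q'(c_j)^3}=C_j(u)+O(\xi), \tag{13}$$
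because $1/u_l=O(\xi)$ there for every $l\ne j$.

The polynomials $Q^2/u_j^2$, $Q^2/u_j$ and $Q^2$ have coefficients $O(1)$ and form a basis of the polynomials of degree at most $2s$. Let $H\mathbf q$ be the vector of values of $L$ on their products with $q$. For $\|\mathbf q\|_\infty\le2$, formulas (12) and (13) give
$$\begin{aligned}
L(qQ^2/u_j^2)&=w_j\,\ell(a_j+b_ju)+O(\xi),\\
L(qQ^2/u_j)&=w_j\,\ell(a_ju+b_ju^2)+O(\xi),\\
L(qQ^2)&=\sum_jw_j\big(\nu_j+\ell(a_ju^2+b_ju^3)\big)-Wz+O(\xi).
\end{aligned} \tag{14}$$
Thus $H=H_0+O(\xi)$, where $H_0$ is the linear map given by the main terms.

**Proposition 5.1.**

*(a) If the instance has a solution, there is $\mathbf q$ with $H\mathbf q=0$ such that $q$ is monic of degree $3s$ and has $3s$ distinct zeros in $(0,1)$.*

*(b) If $\|\mathbf q\|_\infty=1$, $H\mathbf q=O(\xi)$ and $q$ has no nonreal zero, then the instance has a solution.*

*Proof.* (a) Given a solution $\chi$, let $\mathbf q^0$ have $z=1$, $\nu_j=\chi_j$ and $a_j=b_j=0$. Then $H_0\mathbf q^0=0$.

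The columns of $H_0$ belonging to all the $a_j,b_j$ and to $\nu_1$ form a square block triangular matrix. By (12) its inverse has norm $O(1)$, so the same is true for $H$. Correcting only these coordinates, we obtain $\mathbf q=\mathbf q^0+O(\xi)$ with $z=1$ and $H\mathbf q=0$.

The right side of (13) is now $A(u-\chi_j)+O(\zeta^4)$. At $-2\zeta,-\zeta/2,\zeta/2,2\zeta$, the values of $A$ alternate in sign and have modulus at least $3\zeta^3/8$. Hence $q$ has three distinct real zeros near each $c_j$.

(b) From (12) and (14),
$$a_j,b_j=O(\xi),\qquad\sum_jw_j\nu_j=Wz+O(\xi). \tag{15}$$
Put $\theta=1/(8\sum_jw_j)$. We claim that $\min\{|\nu_j|,|z-\nu_j|\}\le\theta$ for every $j$.

Otherwise both numbers lie in $[\theta,2]$ for some $j$. Let $r$ be the real cube root of $(\nu_j-z)/\nu_j$. The polynomial
$$C(u)=(z-\nu_j)u^3+\nu_j(u-1)^3$$
vanishes at $u_*=1/(1-re^{2\pi i/3})$, and
$$|u_*|\le\frac2{\sqrt3},\qquad|\operatorname{Im}u_*|=\frac{\sqrt3\,|r|}{2(1+r+r^2)},\qquad|C'(u_*)|=\frac{3|\nu_j|r^2}{\sqrt{1+r+r^2}} .$$
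The reciprocals of the last two quantities are $O(1)$. So there is a disc around $u_*$, inside $|u|<2$ and disjoint from the real axis, on whose boundary $1/|C|=O(1)$. The right side of (13) is $C(u)+O(\zeta^2)$. Rouché's theorem then gives a nonreal zero of $q$. This contradiction proves the claim.

It follows that $|\nu_j|\le|z|+\theta$ for every $j$. Since $\|\mathbf q\|_\infty=1$ and the $a_j,b_j$ are small, $|z|\ge1/2$. So each $\nu_j/z$ is within $2\theta$ of some $\chi_j\in\{0,1\}$. By (15),
$$\Big|\sum_j\chi_jw_j-W\Big|\le\tfrac14+O(\xi)<1,$$
and $\chi$ is a solution. ∎

**Theorem 5.2.** *Given rational observations $T$ at equally spaced instants, an integer $n$ and a rational $\delta>0$, it is NP-hard to distinguish between the following cases:*

1. *Some $g\in\mathcal G_n$ interpolates $T$ exactly.*
2. *Every $g\in\mathcal G_n$ satisfies $\|g-T\|_\infty>\delta$.*

*Consequently, unless $\mathrm P=\mathrm{NP}$, the optimal error in $\mathcal G_n$ cannot be approximated in polynomial time within any factor, in any $p$-norm with $1\le p\le\infty$.*

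*Proof.* Take $N=5s+2$, $\delta=\xi$, $T_0=0$ and $T_{i+1}=T_i+L(x^i)$ for $0\le i\le5s$.

If the instance has a solution, let $q$ be as in Proposition 5.1(a), with zeros $x_1,\dots,x_n$. The form $L$ vanishes on all multiples of $q$ of degree at most $5s$. Division by $q$ and Lagrange interpolation give $L(f)=\sum_j\mu_jf(x_j)$ for some real $\mu_j$. Hence
$$T_i=\sum_j\mu_j\frac{1-x_j^i}{1-x_j},$$
which is case 1.

Conversely, let $g\in\mathcal G_n$ satisfy $\|g-T\|_\infty\le\xi$. Then
$$L(x^i)=\sum_{j\ge1}\lambda_j(x_j-1)x_j^i+O(\xi),\qquad0\le i\le5s.$$
Let $q$ be a real multiple of $\prod_j(x-x_j)$ with $\|\mathbf q\|_\infty=1$. The products defining $H\mathbf q$ have coefficients $O(1)$ and vanish at every $x_j$. So $H\mathbf q=O(\xi)$, and Proposition 5.1(b) gives a solution. ∎

The *real rank* of a binary form of degree $d$ is the least number of $d$-th powers of real linear forms of which it is a real linear combination.

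**Corollary 5.3.** *Computing the real rank of a binary form with rational coefficients is NP-hard.*

*Proof.* Let $d=5s$ and $F=\sum_i\binom di L(x^i)X^{d-i}Y^i$. If the instance has a solution, the previous proof gives $F=\sum_{j\le3s}\mu_j(X+x_jY)^d$.

Conversely, suppose that $F=\sum_{j\le3s}\mu_j(\alpha_jX+\beta_jY)^d$ with nonzero real linear forms. Then $L(x^i)=\sum_j\mu_j\alpha_j^{d-i}\beta_j^i$, so $q=\prod_j(\alpha_jx-\beta_j)$ satisfies $H\mathbf q=0$. After normalizing, Proposition 5.1(b) applies. ∎

## 6. Final Remarks

Theorem 2.3 allows a different error bar at each instant, so it covers weighted and relative max-norms. It also holds for the model without $\lambda_0$. In that case the point $0$ is omitted from Lemma 2.2. One obtains $2m-1$ alternating coefficients of $f-g$, of which $m$ are still positive.

Theorem 3.3 gives a Euclidean fit within a factor $\sqrt N$ of the best one in $\mathcal P_n$, up to an arbitrarily small additive error. By Theorem 5.2, no such guarantee is possible for $\mathcal G_n$ unless $\mathrm P=\mathrm{NP}$.

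Both hardness proofs use numbers with many digits. They rule out running times polynomial in $\log(1/\delta)$, which is what Theorem 3.3 achieves. They do not rule out running times polynomial in $\|T\|_\infty/\delta$. We have not settled the case of nonnegative amplitudes in the $1$-norm.

The polynomial bound relies on the ellipsoid method. We make no claim about the practical speed of the algorithm with the constants of Section 3.
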